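# NEST: Deciding Combinatorial Extrapolation of Multilinear Models via Nilpotent Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor with $d$ inputs is trained on some combinations of input domains and tested on a combination it has never seen. We determine when this can succeed for multilinear embedding models of arbitrary rank whose embedding covariances are comparable across domains. Our procedure, the *Nilpotent Extrapolation Sketch Test* (NEST), compresses each combination into a truncated noncommutative series and then uses integer linear algebra. The truncation degree depends only on $d$, so NEST runs in polynomial time for every fixed $d$. If it accepts, the test error is at most a constant times the training error, whatever the ranks and spectra. If it rejects, two finite-rank models agree on all training combinations and differ on the test combination. We also show that the degree-one test, membership in the integer affine hull, is correct for all patterns exactly when $d\le3$. As a by-product, the existence of a perfect entangled strategy for a $d$-player XOR game is decidable for every $d$, which to our knowledge was known only for $d\le 3$.

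## 1 Introduction

Many prediction problems have inputs made of several parts, such as an object, a background and a lighting condition. Each part comes from one of several domains, and training data cover few of the possible combinations. A common approach embeds each part separately and combines the embeddings through a tensor, in the hope that new combinations of familiar domains will be predicted correctly [16].

The statistical question is which training patterns justify this hope. For additive models the answer is linear-algebraic [5, 14]. For multilinear models, the known guarantees concern special patterns, notably three blocks of a $2\times2$ array [4, 16] and its higher-order analogue, the cross [19, 20].

The computational question is whether a given pattern can be checked at all. The ranks are unbounded, so a search for a counterexample need not stop. Natural certificates of success are words in a direct product of free groups, where subgroup membership is undecidable in general (see [2]).

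We answer both questions for every pattern and every number of factors. The main step shows that a small, explicitly computable quotient of the problem loses no information.

### 1.1 Problem Statement

Factor $k\in[d]$ has a finite set $V_k$ of *levels*. Each level $v\in V_k$ carries a distribution $\mu_v$ on an input space $\mathcal X_k$. A *cell* is a tuple $e=(e_1,\dots,e_d)\in\prod_kV_k$, and $\|\cdot\|_e$ is the $L^2$ norm under $\mu_{e_1}\otimes\cdots\otimes\mu_{e_d}$. We are given a nonempty set $E$ of training cells and a test cell $t$. The models are
$$h(x_1,\dots,x_d)=\big\langle\mathcal S,\ f_1(x_1)\otimes\cdots\otimes f_d(x_d)\big\rangle ,\tag{1}$$
where the embeddings $f_k:\mathcal X_k\to\mathbb R^{r_k}$ are square integrable. The ranks $r_k$ and the tensor $\mathcal S$ are arbitrary.

Without a further condition, some feature could be active only on the test cell. We therefore call $h$ *$\kappa$-regular* if it has a representation (1) with
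$$\mathbb E_{\mu_v}f_kf_k^\top\preceq\kappa\,\mathbb E_{\mu_{v'}}f_kf_k^\top\qquad\text{for all }k\text{ and }v,v'\in V_k.\tag{2}$$
This is the two-sided form of the change-of-covariance assumption in [16].

- The pair $(E,t)$ is *identifiable* if, for all input spaces and level distributions, any two $1$-regular models that agree almost everywhere on each training cell also agree almost everywhere on $t$.
- The pair is *stable* if for each $\kappa\ge1$ there is a constant $C=C(E,t,\kappa)$ such that $\|h-h'\|_t\le C\max_{e\in E}\|h-h'\|_e$ for all input spaces, all level distributions and all $\kappa$-regular $h,h'$.

Stability implies identifiability. Our goal is to decide both properties.

### 1.2 Our Contributions

**Theorem 1 (informal).**

(a) *A pair $(E,t)$ is identifiable if and only if it is stable, and this holds if and only if NEST accepts it. NEST always terminates, and it runs in polynomial time for each fixed $d$.*

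(b) *For $d\le3$, these properties hold exactly when $t$ is an integer affine combination of training cells. For every $d\ge4$ this criterion fails on a pattern with seven training cells.*

Part (a) rules out an intermediate regime. Either the test error is linearly controlled by the training error, or some instance cannot be learned from any amount of training data.

The difficulty is to turn a solution of the truncated problem into an exact one. A general subgroup of a product of free groups does not allow this. We remove the residual by a finite sequence of corrections, each of which involves only a proper subset of the factors.

### 1.3 Related Literature

Simchowitz, Gupta and Zhang [16] formulated combinatorial extrapolation for bilinear embeddings. They analyzed the three-block pattern and left more general coverage open. Arbitrary patterns have been studied for additive and rank-one matrices [5] and for additive energy models [14], where an affine hull appears. Wiedemer et al. [17] give sufficient conditions when the composition function is known. Schur-complement completion from blocks and crosses is developed in [4, 19]. Our oracle inequality extends the telescoping argument of Zhang, Luo, Raskutti and Yuan [20, Lemma 3] from the cross to arbitrary words.

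The closest algebraic work concerns XOR games, whose clauses generate the same kind of subgroup as our cells. Bene Watts and Helton [2] reduced the three-player problem to an abelian one and thereby proved it decidable. The positive half of Theorem 1(b) is the analogue of their result, and we give a short proof of it. Abelian tests were known to fail for six players [1], and a related nonabelian example arises in constraint satisfaction [3]. We know of no earlier decision procedure for general patterns with $d\ge4$.

Wu [18] and Ellis and Mikhailov [8] connected intersections of normal subgroups with homotopy groups. Our Lemma 1 uses this connection through theorems of Curtis [6] and Goodwillie [10]. The uniform degree bound has a commutative precedent in the regularity bound of Derksen and Sidman for subspace arrangements [7].

### 1.4 Organization

Section 2 presents NEST. Section 3 gives the oracle inequality, and Section 4 states the exactness results. Section 5 discusses limitations. Proofs and technical lemmas are in Appendices A and B.

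## 2 Our Procedure: NEST

### 2.1 Notation and Preliminaries

We write $[x,y]=xyx^{-1}y^{-1}$. The lower central series of a group $G$ is $\gamma_1(G)=G$, $\gamma_{a+1}(G)=[G,\gamma_a(G)]$.

Let $F(V)$ be the free group on a set $V$. The *Magnus expansion* $v\mapsto1+v$ maps $F(V)$ into the noncommutative power series over $\mathbb Z$. An element lies in $\gamma_a(F(V))$ if and only if its expansion has no terms of degree $1,\dots,a-1$ [13, Chapter 5].

Each cell is an element of $\mathbb F=\prod_kF(V_k)$, and $\langle E\rangle$ denotes the subgroup generated by $E$. If $t\in\langle E\rangle$, then $t$ is an alternating word
$$t=e^1(e^2)^{-1}e^3\cdots(e^{\ell-1})^{-1}e^\ell,\qquad e^i\in E.\tag{3}$$
Indeed, fix $o\in E$ and substitute $v\mapsto vo_k^{-1}$ in factor $k$. This writes $to^{-1}$ as a product of elements $(eo^{-1})^{\pm1}$.

In the abelianization $\bigoplus_k\mathbb Z^{V_k}$, a cell becomes its one-hot encoding. We say that $t$ lies in the *integer affine hull* of $E$ if $t=\sum_en_ee$ there, with $n_e\in\mathbb Z$. The coefficients then sum to one.

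Finally we define the truncation degree. For $b\ge2$, put
$$b_b=b,\qquad b_i=i(d\,b_{i+1}+1)\quad(i=b-1,\dots,1),\qquad g(b)=b_0=2^{d\,b_1}.\tag{4}$$
Let $m=m(d)$ be the result of applying $g$ to the number $2$ a total of $2^d-2$ times. It is nondecreasing in $d$.

### 2.2 The Test

**Step 1 (Sketching the cells).** Let $\mathcal A=\prod_k\mathbb Z\langle V_k\rangle/(\text{degree}\ge m)$, and let $\mathfrak n$ be its ideal of elements without constant terms. Set
$$\mathrm{sk}(e)=(1+e_1,\dots,1+e_d).$$
This extends to a homomorphism $\mathbb F\to1+\mathfrak n$ with kernel $\gamma_m(\mathbb F)$. Put $H_i=\mathrm{sk}(\langle E\rangle)\cap(1+\mathfrak n^i)$. Taking the degree-$i$ term is a homomorphism from $H_i$ to $\mathfrak n^i/\mathfrak n^{i+1}$ with kernel $H_{i+1}$.

**Step 2 (Elimination on the sketches).** Start with the generators $\mathrm{sk}(e)$, $e\in E$, of $H_1$. Given generators $u_1,\dots,u_s$ of $H_i$, compute a basis of the integer relations among their degree-$i$ terms. Then $H_{i+1}$ is generated by the following elements:

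- the products $u_1^{n_1}\cdots u_s^{n_s}$, for $(n_1,\dots,n_s)$ in this basis;
- the left-normed commutators of weights $2,\dots,m-1$ in the $u_j$, which generate $[H_i,H_i]$.

**Step 3 (Reducing the test cell).** Set $u=\mathrm{sk}(t)$. For $i=1,\dots,m-1$, express the degree-$i$ term of $u$ as an integer combination of the degree-$i$ terms of the generators of $H_i$. Then divide $u$ by the corresponding product. Reject if one of these linear systems has no solution, and accept otherwise.

By construction, NEST accepts if and only if $t\in\langle E\rangle\,\gamma_m(\mathbb F)$.

**Computation and implementation.** For fixed $d$, the rank of $\mathcal A$ is polynomial in $\sum_k|V_k|$. Integer kernels and solutions can be computed in polynomial time [12]. Powers are evaluated as $u^n=\sum_{j<m}\binom nj(u-1)^j$. Each round therefore increases the number of generators and their bit length at most polynomially. There are fewer than $m(d)$ rounds, so the total time is polynomial.

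## 3 Oracle Inequality

A word of the form (3) gives a deterministic error bound that does not depend on how the models were obtained.

**Theorem 2 (Oracle inequality).** *If (3) holds, then all $\kappa$-regular models $h,h'$ satisfy*
$$\|h-h'\|_t\le\sum_{i=1}^{\ell}\kappa^{di/2}\,\|h-h'\|_{e^i}.$$

*Proof.* See Appendix A.1.

**Remark 1.** The cross consists of a body $o$ and arms $a^1,\dots,a^d$, where $a^k$ is $o$ with its $k$th level replaced by $t_k$. It corresponds to the word $t=a^1o^{-1}a^2\cdots o^{-1}a^d$. For any word, an estimator with $\kappa$-regular outputs converges on the test cell at its training rate. No rank bound or singular value condition is needed.

## 4 Exact Characterization of Extrapolation via NEST

### 4.1 Any Number of Factors

The following theorem is our main technical result.

**Theorem 3 (The sketch is exact).** *For every $d$, $E$ and $t$, if $t\in\langle E\rangle\,\gamma_{m(d)}(\mathbb F)$, then $t\in\langle E\rangle$.*

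*Proof.* See Appendix A.2. By induction on $d$, each proper subset of the coordinates of $t$ can be matched exactly. We visit these subsets from largest to smallest. At each one we correct the residual by an element of $\langle E\rangle$, making it vanish to high order along that subset. After the singletons have been visited, no residual remains.

By Theorems 2 and 3, accepted pairs are stable. The next result supplies the converse.

**Theorem 4 (Lower bound).** *If NEST rejects $(E,t)$, then there are finite input spaces and $\{0,1\}$-valued $1$-regular models $h,h'$ that coincide on every training cell and satisfy $\|h-h'\|_t>0$.*

*Proof.* See Appendix A.3.

The two models generate the same training data. For every sample size, any estimator therefore has expected test error at least $\frac12\|h-h'\|_t$ under one of them. This establishes Theorem 1(a).

### 4.2 When the Linear Sketch Suffices

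Membership in the integer affine hull is necessary for $t\in\langle E\rangle$, by abelianization.

**Theorem 5 (Threshold at four factors).**

(a) *If $d\le3$ and $t$ lies in the integer affine hull of $E$, then $t\in\langle E\rangle$.*

(b) *For $d=4$, the cell $t=0000$ lies in the integer affine hull of*
$$E=\{1111,\ 2222,\ 3333,\ 0123,\ 1032,\ 2301,\ 3210\},$$
*but $(E,t)$ is not identifiable.*

*Proof.* See Appendix A.4.

Adding factors with a single level extends part (b) to all $d>4$. The method also has a consequence outside learning theory.

**Corollary 1 (XOR games).** *For every fixed $d$, one can decide in polynomial time whether a $d$-player XOR game has a perfect commuting-operator strategy. If it has one, it also has a perfect finite-dimensional tensor-product strategy.*

*Proof.* See Appendix A.5.

## 5 Discussion

For regular multilinear models, identifiability and stable extrapolation are the same property of the training pattern, and this property is decidable.

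The quantitative bounds are weak. Our $m(d)$ is a tower of exponentials, so the polynomial-time guarantee for $d\ge4$ is of theoretical interest only. Once a pair is accepted, a word (3) can be found by enumeration, but we give no useful bound on its length or on $C(E,t,\kappa)$. The smallest valid degree, the best constant, and the complexity when $d$ is part of the input remain open.

The characterization is also a worst-case one over models satisfying (2). A particular tensor may extrapolate on a rejected pattern, and one-sided covariance conditions are not covered.

## A Proofs

### A.1 Proof of Theorem 2

For $v\in V_k$, let $\Phi_va=\langle a,f_k\rangle\in L^2(\mu_v)$, and define $\Phi'_v$ from $h'$ in the same way. Embed $\operatorname{ran}\Phi_v+\operatorname{ran}\Phi_v'$ isometrically in a Euclidean space $\mathcal H_v$, whose dimension is the same for all $v\in V_k$.

Fix $v_0\in V_k$. By (2), the map $\Phi_{v_0}a\mapsto\Phi_va$ is a well-defined bijection between the two ranges. Extend it to $A_v:\mathcal H_{v_0}\to\mathcal H_v$ by an isometry between their orthogonal complements. Then (2) gives $\|A_vA_{v'}^{-1}\|\le\sqrt\kappa$. Define $A_v'$ in the same way.

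For a cell $e$, put $A_e=\bigotimes_kA_{e_k}$, and let $h_e\in\bigotimes_k\mathcal H_{e_k}$ be the restriction of $h$ to $e$. By (1), $A_eA_{e'}^{-1}h_{e'}=h_e$. The same holds with primes on $A$ and $h$.

Set $e^0=e^{\ell+1}=t$. For $1\le i\le\ell+1$, let $B_i=A_{e^{i-1}}A_{e^i}^{-1}$ if $i$ is odd, and $B_i=A'_{e^{i-1}}(A'_{e^i})^{-1}$ if $i$ is even. The assignment $v\mapsto U_v=A_v^{-1}A'_v$ defines a tensor-product representation of $\mathbb F$. Hence (3) gives
$$B_1\cdots B_{\ell+1}=A_t\,U_{e^1}U_{e^2}^{-1}\cdots U_{e^\ell}\,(A_t')^{-1}=A_tU_t(A'_t)^{-1}=I.$$
The following sum therefore telescopes:
$$\sum_{i=1}^\ell(-1)^{i+1}B_1\cdots B_i\,(h_{e^i}-h'_{e^i})=h_t-h_t'.$$
Since $\|B_i\|\le\kappa^{d/2}$, the theorem follows. ∎

### A.2 Proof of Theorem 3

Steps 1–5 construct the corrections, and Step 6 applies them. In Steps 1–5 we assume that every level occurs in $E$. We also assume that $E$ is *connected*, meaning that any two cells are joined by a chain in which consecutive cells share a level.

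**Step 1 (Notation).** Fix $o\in E$. Let $F$ be the free group on $E\setminus\{o\}$, and let $F_k$ be the free group on $V_k\setminus\{o_k\}$. We use the conventions $o=1$ and $o_k=1$.

The map $e\mapsto e_k$ is a surjection $F\to F_k$. Its kernel $R_k$ is the normal closure of the elements $e(e')^{-1}$ with $e_k=e_k'$. Write $R_J=\prod_{j\in J}R_j$. Connectedness gives $R_{[d]}=F$.

Let $\Gamma$ be the image of $F$ in $\prod_kF_k$. The substitution $v\mapsto vo_k^{-1}$ shows that $t\in\langle E\rangle$ if and only if the image of $t$ in $\prod_kF_k$ lies in $\Gamma$.

**Step 2 (Moves).** Let $\emptyset\ne J\subsetneq[d]$. A *$(J,b)$-move* is a map $x\mapsto D(x)^{-1}x$ on $F$, where $D$ need not be a homomorphism and satisfies two conditions:

- $D(x)\in\gamma_b(R_k)$ for all $x$ and all $k\notin J$;
- for each $j\in J$, if $x\equiv x'\pmod{R_j}$ then $D(x)\equiv D(x')\pmod{R_j}$.

A move induces a map on every $F_k$, and this map is the identity for $k\notin J$. Moves therefore act coordinatewise on $\prod_kF_k$.

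Call $\tau\in\prod_kF_k$ *locally solvable* if, for each $J\subsetneq[d]$, some $x^J\in F$ has image $\tau_j$ for all $j\in J$. A $(J,b)$-move multiplies such a $\tau$ on the left by the image of $D(x^J)^{-1}$. Consequently,
$$\text{moves keep a locally solvable }\tau\text{ locally solvable and inside }\Gamma\tau.\tag{5}$$

**Step 3 (A move into $R_J$).** Fix $J$. Partition $E$ into the classes of the equivalence relation generated by sharing a level in some factor of $J$. Choose a representative of each class, taking $o$ for its own class. Let $\bar e$ be the representative of $e$, and put $\lambda_e=e\bar e^{-1}$. Let $Q$ be the free subgroup generated by the representatives. Then $F=R_J\rtimes Q$, and $R_J$ is free on
$$\{q\lambda_eq^{-1}:\ q\in Q,\ e\ne\bar e\}.\tag{6}$$
For $k\notin J$, let $\bar R_k$ be the image of $R_k$ in $F/R_J\cong Q$. Then $R_{J\cup\{k\}}=R_J\rtimes\bar R_k$.

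Let $\bar x$ be the image of $x$ in $Q$. Define $D(x)$ to be a fixed preimage of $\bar x$ in $\bigcap_{k\notin J}\gamma_b(R_k)$ if one exists, and $1$ otherwise. Since $D(x)$ depends only on $\bar x$, this defines a $(J,b)$-move. By Lemma 1, the move sends
$$\bigcap_{k\notin J}\gamma_{2^{db}}(R_{J\cup\{k\}})\quad\text{into}\quad R_J.\tag{7}$$

**Step 4 (A move deeper into $R_J$).** Let $i\ge1$ and $a=i(db+1)$. We construct a $(J,b)$-move that sends
$$\gamma_i(R_J)\cap\bigcap_{k\notin J}\gamma_a(R_{J\cup\{k\}})\quad\text{into}\quad\gamma_{i+1}(R_J).\tag{8}$$

*Construction.* By (6), the abelianization $M$ of $R_J$ is the free left $\mathbb ZQ$-module on the nontrivial $\lambda_e$. Let $\mathfrak r_k$ be the ideal of $\mathbb ZQ$ generated by $\bar R_k-1$. Apply Lemma 2 to the subgroups $\bar R_k$, $k\in J^c$, with all exponents equal to $b$. This gives maps $\pi_T$ for $T\subseteq J^c$.

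For $q\in Q$, expand $\pi_T(q)$ as in Lemma 2(ii). Replace each monomial $(\bar r_1-1)\cdots(\bar r_s-1)q'$ by the word
$$[r_1,[r_2,\dots,[r_s,\ q'yq'^{-1}]\dots]]$$
in a variable $y$, where each $\bar r_l\in\bar R_k$ is lifted to $r_l\in R_k$. Multiply these words in a fixed order, using the integer coefficients as exponents. The resulting word $W_{T,q}(y)$ has three properties:

- $W_{T,q}(1)=1$;
- $W_{T,q}(y)\in\gamma_b(R_k)$ for all $y\in F$ and $k\in T$;
- the class of $W_{T,q}(\lambda_e)$ in $M$ is $\pi_T(q)\lambda_e$.

Fix an order on the sets $T$. For $S\subseteq J^c$, define an endomorphism $\varphi_S$ of $R_J$ on the basis (6) by
$$\varphi_S(q\lambda_eq^{-1})=q\lambda_eq^{-1}\prod_{T:\,T\cap S\ne\emptyset}W_{T,q}(\lambda_e)^{-1}.$$
This formula also holds when $\lambda_e=1$, and $\varphi_\emptyset$ is the identity. We record three facts.

(P1) Each $\varphi_S$ preserves $R_j$ for $j\in J$. Indeed, $R_j$ is the normal closure in $R_J$ of the elements $q\lambda_e\lambda_{e'}^{-1}q^{-1}$ with $e_j=e'_j$, and the words $W_{T,q}$ do not depend on $e$.

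(P2) We have $\varphi_{S\cup\{k\}}\equiv\varphi_S\pmod{\gamma_b(R_k)}$, because every additional factor has $k\in T$.

(P3) On $M$, the map $\varphi_S$ applies $\sum_{T\cap S=\emptyset}\pi_T$ to each coefficient. By Lemma 2(iii), it annihilates $\mathfrak r_k^{db}M$ for every $k\in S$.

Write $J^c=\{k_1,\dots,k_n\}$. For $x\in R_J$, form the iterated differences
$$y^0_S=\varphi_S(x),\qquad y^s_S=y^{s-1}_S\big(y^{s-1}_{S\cup\{k_s\}}\big)^{-1}\quad\big(S\subseteq\{k_{s+1},\dots,k_n\}\big).$$
Set $D(xq)=y^n_\emptyset$ for all $q\in Q$. By (P2), every $y^s_S$ lies in $\gamma_b(R_{k_s})$, and hence so does $y^n_\emptyset$. Together with (P1), this shows that $D$ defines a $(J,b)$-move.

*Depth of the leading term.* Fix $k\notin J$. The Magnus expansion $\mu$ for the basis (6) takes values in $\prod_sM^{\otimes s}$. It is $Q$-equivariant, since $Q$ permutes this basis. Let $\mathfrak w_c$ consist of the series whose components lie in the span of the subgroups
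$$\mathfrak r_k^{c_1}M\otimes\cdots\otimes\mathfrak r_k^{c_s}M,\qquad\sum_l(c_l+1)\ge c.$$
Put $L_c=\{x\in R_J:\mu(x)\in1+\mathfrak w_c\}$. These subgroups are normal in $F$, and $L_1=R_J$.

Since $\mathfrak w_1\mathfrak w_c+\mathfrak w_c\mathfrak w_1\subseteq\mathfrak w_{c+1}$, we have $[R_J,L_c]\subseteq L_{c+1}$. If $r\in\gamma_u(\bar R_k)$, then $r-1\in\mathfrak r_k^u$, so $r-1$ maps $\mathfrak w_c$ into $\mathfrak w_{c+u}$. Thus $[\gamma_u(\bar R_k),L_c]\subseteq L_{c+u}$. It follows that $L_c\rtimes\gamma_c(\bar R_k)$, $c\ge1$, is a central series of $R_{J\cup\{k\}}$. In particular,
$$R_J\cap\gamma_a(R_{J\cup\{k\}})\subseteq L_a.$$

Now let $x$ lie in the left side of (8). Since $a=i(db+1)$, the degree-$i$ term of $\mu(x)$ is a sum of tensors that each have a factor in $\mathfrak r_k^{db}M$. If $k\in S$, then (P3) shows that the degree-$i$ term of $\mu(\varphi_S(x))$ vanishes. Hence $\varphi_S(x)\in\gamma_{i+1}(R_J)$ for every $S\ne\emptyset$. Therefore $D(x)\equiv x\pmod{\gamma_{i+1}(R_J)}$, which proves (8).

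**Step 5 (Assembling the moves).** We claim that some composition $\Psi$ of moves satisfies
$$\Psi(\gamma_m(F))\subseteq\bigcap_{k}R_k,\qquad\Psi(x)\equiv x\pmod{[F,F]}\quad\text{for all }x\in F.\tag{9}$$

Visit the nonempty subsets of $[d]$ in order of nonincreasing size, with $[d]$ regarded as already visited. Say that $x$ has *depth* $c$ if $x\in\gamma_c(R_{J'})$ for every visited $J'$. Elements of $\gamma_m(F)$ initially have depth $m$.

Let $J$ be the next set, and suppose the current depth is $g(b)$. All sets $J\cup\{k\}$ with $k\notin J$ have been visited. Every visited $J'$ contains some $k\notin J$, so a $(J,c)$-move preserves membership in $\gamma_c(R_{J'})$.

Use the parameters in (4). First apply (7) with parameter $b_1$. Then apply (8) with parameter $b_{i+1}$, for $i=1,\dots,b-1$. After the $i$th of these $b$ moves, the element lies in $\gamma_i(R_J)$ and has depth $b_i$. At the end it has depth $b$, with $J$ now counted as visited.

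After all $2^d-2$ sets, the depth is $2$. The singletons have been visited, which gives the first part of (9). Every parameter is at least $2$, so every correction lies in $[F,F]$. This gives the second part.

**Step 6 (Induction on $d$).** Now let $E$ be arbitrary, with $t\in\langle E\rangle\gamma_m(\mathbb F)$. Abelianizing gives $t=\sum n_ee$. For each connected component $E'$ of $E$ and each $k$,
$$\sum_{e\in E'}n_e=\mathbf 1\{t_k\text{ occurs in }E'\}.$$
Hence all levels of $t$ occur in a single component. Mapping the levels outside that component to $1$, we may assume the setting of Steps 1–5. If $d=1$, then $t\in E$ and we are done.

If $d>1$, apply the induction hypothesis to the projection of $(E,t)$ onto each nonempty $J\subsetneq[d]$. This is allowed because $m(d)\ge m(|J|)$. It shows that $t$ is locally solvable.

By assumption there is $w\in\Gamma$ such that every coordinate of $\tau=w^{-1}t$ lies in $\gamma_m(F_k)$, which is the image of $\gamma_m(F)$. By (9), $\Psi$ sends $\tau$ to the identity. By (5), the identity lies in $\Gamma\tau=\Gamma t$. Hence $t\in\Gamma$. ∎

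### A.3 Proof of Theorem 4

By Mal'cev's theorem [15], every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index. Thus $t$ remains outside the image of $\langle E\rangle$ in some finite quotient of $\mathbb F/\gamma_m(\mathbb F)$. Replacing the kernel by the product of its intersections with the factors, we may take this quotient to be $\prod_kG_k$. Let $H$ be the image of $\langle E\rangle$ in it.

Take $\mathcal X_k=V_k\times G_k$, and let $\mu_v$ be uniform on $\{v\}\times G_k$. Let $\mathcal S$ be the indicator tensor of $H$. Define $h$ and $h'$ by this tensor and the embeddings
$$f_k(v,g)=\delta_g,\qquad f'_k(v,g)=\delta_{gv},$$
where $\delta_g$ is a standard basis vector of $\mathbb R^{G_k}$. All covariances equal $I/|G_k|$, so both models are $1$-regular. On a cell $e$, they are the indicators of $H$ and $He^{-1}$. These sets coincide for $e\in E$ and are disjoint for $e=t$. ∎

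### A.4 Proof of Theorem 5

**Part (a).** As in Step 6, we may assume that $E$ is connected, and we use the notation of Step 1. The case $d=1$ is immediate. For $d=2$, view the cells as edges of a bipartite graph on the levels. A path from $t_1$ to $t_2$ then gives a word (3).

Let $d=3$. By the two-factor case, $t$ is locally solvable. Choose $x\in F$ with images $x_1=t_1$ and $x_2=t_2$. By assumption, some $w\in F$ matches $t$ in the abelianization of every $F_k$.

Identify the abelianization of $F$ with the sum-zero vectors in $\mathbb Z^E$. The class of $x^{-1}w$ is then an integer cycle in the bipartite multigraph of factors 1 and 2. It is a sum of classes of closed walks $e^1(e^2)^{-1}\cdots(e^{2\ell})^{-1}$, and each such word lies in $R_1\cap R_2$. Multiplying $x$ by these words, we may assume that
$$y=x_3^{-1}t_3\in[F_3,F_3].$$

Let $A$ and $B$ be the images of $R_1$ and $R_2$ in $F_3$. Local solvability gives $y\in A\cap B$, and connectedness gives $AB=F_3$. The quotients $F_3/A=F/R_{\{1,3\}}$ and $F_3/B=F/R_{\{2,3\}}$ are free.

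In $G=F_3/[A,B]$, the images $\bar A$ and $\bar B$ commute, so $Z=\bar A\cap\bar B$ is central. Since $\bar A/Z$ and $\bar B/Z$ are free, we can write $\bar A=Z\times A_0$ and $\bar B=Z\times B_0$. Thus $G=Z\times A_0\times B_0$, and $Z\cap[G,G]=1$. It follows that $y\in[A,B]$, which is the image of $[R_1,R_2]\subseteq R_1\cap R_2$. Multiplying $x$ by a preimage of $y$ in this subgroup matches all three coordinates.

**Part (b).** Index both factors and levels by $\{0,1,2,3\}\cong(\mathbb Z/2)^2$. Let $e^a=(a)_k$ and $u^a=(a+k)_k$. Then $t=e^0$, and $E$ consists of the other seven cells. Up to scaling, the only linear relation among the eight encodings is $\sum_ae^a=\sum_au^a$. Hence $t$ has the unique expansion
$$t=u^0+u^1+u^2+u^3-e^1-e^2-e^3.\tag{10}$$

Let $P_1,P_2$ be the $4\times4$ clock and shift matrices, so that $P_1P_2=\mathrm iP_2P_1$. Put $P_0=I$ and $P_3=(P_1P_2)^{-1}$. Send level $a$ to $P_a$ in each factor, and let $\rho$ be the resulting representation of $\mathbb F$ on $(\mathbb C^4)^{\otimes4}$. The images of the eight cells commute:

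- For $e^a$ and $e^b$, the four commutator scalars are the same power of $\mathrm i$.
- For $e^a$ and $u^b$, their product is the commutator of $P_a$ with $P_1P_2P_3=I$.
- For $u^a$ and $u^b$ with $a\ne b$, the scalars from factors $k$ and $k+a+b$ cancel.

Moreover, $\rho(e^1e^2e^3)=I$, while
$$\rho(u^0u^1u^2u^3)=P_1P_2P_3\otimes P_1P_3P_2\otimes P_2P_3P_1\otimes P_3P_2P_1=\mathrm i^{-2}I=-I.$$
If $t$ were a word in $E$, commutativity and (10) would give $\rho(t)=-I$. But $\rho(t)=I$. So $t\notin\langle E\rangle$, and Theorems 3 and 4 complete the proof. ∎

### A.5 Proof of Corollary 1

A game consists of question tuples $e\in E$ with parities $s_e\in\mathbb Z/2$. If a tuple occurs with both parities, there is no perfect strategy. Strategies for different connected components can be tensored, so we may assume that $E$ is connected.

Let $C_k$ be the free product of groups of order two with generators $x_v$, $v\in V_k$. The clauses $((x_{e_k})_k,s_e)$ generate a subgroup of $\prod_kC_k\times\mathbb Z/2$. By [2, Theorem 2.1 and Lemma 2.5], a perfect commuting-operator strategy exists if and only if no product of an even number of clauses equals $\sigma=(\mathrm{id},1)$.

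The even subgroup of $C_k$ is free on the elements $x_vx_{o_k}$, $v\ne o_k$, and we identify it with $F_k$. The criterion then says that the homomorphism $\chi:F\to\mathbb Z/2$, $e\mapsto s_e+s_o$, vanishes on $\bigcap_kR_k$.

Let $w\in\bigcap_kR_k\gamma_m(F)$. Since $\Psi$ acts on each $F_k$, (9) gives $\Psi(w)\in\bigcap_kR_k$ and $\chi(\Psi(w))=\chi(w)$. The criterion therefore holds if and only if $\sigma$ is not in the image of $F$ in $\prod_kF_k/\gamma_m(F_k)\times\mathbb Z/2$. To test this, run Step 2 of NEST on the elements $eo^{-1}$, carrying their $\chi$-values along, and check that all final generators have value zero.

Suppose the criterion holds. By Mal'cev's theorem, it persists after we also factor out the $q$th powers in each $F_k$, for a suitable $q$. The resulting kernels are characteristic in $F_k$, so they define finite quotients $G_k$ of $C_k$ that retain word parity. The clause subgroup $H\le\prod_kG_k\times\mathbb Z/2$ then avoids $\sigma$. Hence
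$$\psi=\sum_{(g,s)\in H}(-1)^s\delta_g\in\bigotimes_k\mathbb C^{G_k}$$
is nonzero. Left multiplication by $(x_{e_k})_k$ sends $\psi$ to $(-1)^{s_e}\psi$. The normalized state and these involutions form a perfect strategy. ∎

## B Technical Lemmas

The first lemma lifts elements that are deep in several normal subgroups at once. It uses two published theorems.

**Curtis's theorem** [6]. *If $K$ is a connected free simplicial group, then $\gamma_a(K)$ is $\lceil\log_2a\rceil$-connected.*

It suffices that $K$ be free in each degree. A cofibrant replacement of such a $K$ is a weak equivalence on abelianizations, hence on all lower central quotients, and hence on $\gamma_a$.

**Higher homotopy excision** [9], [10, Theorem 2.3]. *Let $X$ be a strongly homotopy cocartesian $N$-cube of spaces in which each $X_\emptyset\to X_{\{s\}}$ is $c_s$-connected. Then $X_\emptyset\to\operatorname{holim}_{S\ne\emptyset}X_S$ is $(1-N+\sum_sc_s)$-connected.*

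When every $c_s=1$, this map is surjective on $\pi_1$.

**Lemma 1 (Lifting).** *Let $p:F\to Q$ be a surjection of free groups, and let $R_1,\dots,R_n$ be normal subgroups of $F$. For every $b\ge1$,*
$$\bigcap_k\gamma_{2^{nb}}(pR_k)\subseteq p\Big(\bigcap_k\gamma_b(R_k)\Big).$$

*Proof.* **The case $b=1$.** Put $a=2^n$, and let $x\in\bigcap_k\gamma_a(pR_k)$.

For $J\subseteq[n]$, let $G_J$ be the simplicial group obtained from the constant group $F$ by freely attaching a $1$-simplex from $r$ to $1$, for each $k\in J$ and $r\in R_k$. Let $G_{J\cup\{0\}}$ be its pushout along $p$. Then $\pi_0G_J=F/R_J$ and $\pi_0G_{J\cup\{0\}}=Q/pR_J$.

Each square of this $(n+1)$-cube is a pushout of cofibrant objects along a cofibration. By Kan's equivalence [11, Chapter V], the classifying spaces form a strongly homotopy cocartesian cube. Its initial maps are $1$-connected. Excision therefore shows that
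$$F\longrightarrow\pi_0\operatorname*{holim}_{S\ne\emptyset}|G_S|\quad\text{is onto.}\tag{11}$$

A point of this homotopy limit is a family of maps $\Delta^S\to|G_S|$ compatible with faces, where $\Delta^S$ is the simplex with vertex set $S$. We construct such a point. For $0\notin S$, use the constant map $1$. For $S=\{0\}$, use $x$.

For $S=J\cup\{0\}$ with $J\ne\emptyset$, let $K_J$ be the identity component of $G_S$. It is connected and free in each degree, and $K_I\subseteq K_J$ for $I\subseteq J$. By induction on $|J|$, we choose the map on $\Delta^S$ to take values in $|\gamma_a(K_J)|$. Its boundary values already lie there. For $|J|=1$ this is the assumption on $x$, and for larger $J$ it is the induction hypothesis. The boundary is a sphere of dimension less than $n$, so Curtis's theorem supplies the extension.

By (11), some $\tilde x\in F$ maps into the component of this point. The vertex $\{0\}$ gives $p(\tilde x)=x$, and the vertex $\{k\}$ gives $\tilde x\in R_k$.

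**General $b$.** Let $\hat F$ be the free product of $F$ with groups $\Lambda_{k,i}$, for $k\le n$ and $i\le b$, where $\Lambda_{k,i}$ is free on the set $R_k$. Let $\hat R_{k,i}$ be the normal closure of $\Lambda_{k,i}$. Evaluation $\hat F\to F$ maps $\hat R_{k,i}$ onto $R_k$. By the first case, applied to these $nb$ subgroups, each $x\in\bigcap_k\gamma_{2^{nb}}(pR_k)$ lifts to some $\hat x\in\bigcap_{k,i}\hat R_{k,i}$.

Fix $k$. The group $\hat R_k=\prod_i\hat R_{k,i}$ is free on the conjugates of the generators of $\Lambda_{k,1},\dots,\Lambda_{k,b}$ by elements of the complementary free factor. These basis elements come in $b$ types, and deleting any one type sends $\hat x$ to $1$. Every nonconstant monomial in the Magnus expansion of $\hat x$ therefore contains all $b$ types. Thus $\hat x\in\gamma_b(\hat R_k)$, and its image in $F$ is the required lift. ∎

The second lemma decomposes a free group ring according to depth in several ideals.

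**Lemma 2 (Decomposition).** *Let $Q$ be a free group with normal subgroups $N_1,\dots,N_n$. Let $\mathfrak r_k$ be the ideal of $\mathbb ZQ$ generated by $N_k-1$. Let $c_1,\dots,c_n\ge0$ be integers with sum $c$. There are additive maps $\pi_T:\mathbb ZQ\to\mathbb ZQ$, for $T\subseteq[n]$, such that:*

(i) *$\sum_T\pi_T$ is the identity.*

(ii) *Each $\pi_T(z)$ is an integer combination of monomials $(r_1-1)\cdots(r_s-1)q$, with $q\in Q$ and $r_l\in N_{k_l}$, in which every $k\in T$ occurs at least $c_k$ times among the $k_l$.*

(iii) *If $k\notin T$, then $\pi_T(\mathfrak r_k^c)=0$. If moreover $c_k=0$, then $\pi_T=0$.*

*Proof.* We use induction on $c$. For $c=0$, let $\pi_{[n]}$ be the identity and let all other maps be zero.

For $c>0$, put $S=\{k:c_k>0\}$ and $N=\prod_{k\in S}N_k$. The ideal $\mathfrak a=\sum_{k\in S}\mathfrak r_k$ is the kernel of $\mathbb ZQ\to\mathbb Z[Q/N]$, so it has an additive complement, which we fix. It is also a free right $\mathbb ZQ$-module on the elements $\beta=y-1$, where $y$ ranges over a free basis of $N$. Hence every $z$ has a unique expression
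$$z=z_0+\sum_\beta\beta z_\beta,$$
with $z_0$ in the complement. Write each $\beta$ as $\sum_{k\in S}\beta_k$ with $\beta_k\in\mathfrak r_k$. Let $\pi_T^{(k)}$ be the maps given by induction when $c_k$ is lowered by one. Define
$$\pi_T(z)=\mathbf 1\{T=[n]\setminus S\}\,z_0+\sum_\beta\sum_{k\in S}\beta_k\,\pi^{(k)}_T(z_\beta).$$

Property (i) is immediate. For (ii), note that $\beta_k$ is a combination of terms $(r-1)q$ with $r\in N_k$. Group elements can be moved to the right using $q(r'-1)=(qr'q^{-1}-1)q$.

For (iii), let $l\notin T$. If $c_l=0$, every term in the definition vanishes. Otherwise $\mathfrak r_l\subseteq\mathfrak a$. Any $z\in\mathfrak r_l^c=\mathfrak r_l\mathfrak r_l^{c-1}$ then has $z_0=0$ and $z_\beta\in\mathfrak r_l^{c-1}$, and the induction hypothesis gives $\pi_T(z)=0$. ∎
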